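# How robust is spectral clustering in directed networks? The exponent 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coste and Stephan suggested that spectral clustering of sparse directed networks could be protected against an adversary by replacing the adjacency matrix with a distance matrix. We measure this protection in the two-block model of constant mean degree. At a suitable depth, their Master Theorem survives any $n^{1/5}$ edge edits, however close the model is to the spectral threshold. The guarantees known for undirected distance matrices have an exponent that vanishes at the threshold. We then construct an attack showing that $1/5$ is optimal near the threshold, at every depth for which typical neighbourhoods are trees. On an explicit range of depths, we find the exact breakdown exponent for all signal strengths above the threshold.

## 1 Introduction

An eigenvector is easy to mislead. In a sparse network, a clique of bounded size already creates an eigenvalue larger than the one carrying the communities. The usual remedy is to record only whether two nodes are within distance $\ell$, so that parallel paths count once. Coste and Stephan (2021) end their study of directed networks by proposing this remedy for their own method.

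This paper determines how much it can achieve. Our message is that *asymmetry makes the distance matrix far more robust than the norm of the perturbation would suggest, up to a precise limit*.

**Robust spectral clustering: background and earlier results.** We work with the following model.

**Definition 1.** Fix $1<\sqrt d<\mu<d$, and let $\sigma\in\{\pm1\}^n$ have zero sum. The digraph $G$ on $[n]$ contains each of the $n^2$ edges $(x,y)$ independently with probability $P_{xy}=(d+\mu\sigma(x)\sigma(y))/n$. Its adjacency matrix is $A$, and
$$\alpha=\log_d\mu\in(1/2,1).$$

The condition $\alpha>1/2$ is the threshold in the Master Theorem of Coste and Stephan (2021), which builds on Bordenave et al. (2015, 2020). It says that $A$ has two eigenvalues $\lambda_1\to d$ and $\lambda_2\to\mu$ outside a disc of radius $\sqrt d+o(1)$. Their right eigenvectors $u_1,u_2$, suitably signed and of norm $\sqrt n$, satisfy
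$$\frac{\langle u_1,\mathbf 1\rangle}n\to\sqrt{1-\frac1d},\qquad \frac{\langle u_2,\sigma\rangle}n\to\sqrt{1-\frac d{\mu^2}},\qquad \langle u_1,\sigma\rangle,\ \langle u_2,\mathbf 1\rangle=o(n).\tag{1}$$
The same holds on the left. Later work located the edge of the bulk in the homogeneous case (Coste and Zhu, 2026) and described outlier fluctuations for diverging degrees (Hazra and Passuello, 2026). These results involve no adversary.

The closest work concerns undirected graphs. Abbe, Boix-Adserà et al. (2020) studied graph powering. Stephan and Massoulié (2019) proved that a distance matrix of logarithmic depth tolerates perturbations of size $n^\varepsilon$, where $\varepsilon$ tends to zero at the Kesten–Stigum threshold. Algorithms based on semidefinite programming or on trimming tolerate a small linear number of edits (Ding et al., 2021; Mohanty et al., 2024). Our question is what the eigenvectors of the distance matrix achieve with no such processing.

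**Contributions.** We prove a Master Theorem for directed distance matrices that holds simultaneously for all small perturbations of the graph, and we construct matching attacks. The main tool is a resolvent estimate that is uniform over sets chosen by the adversary. We also show that the entries of $u_1,u_2$ are at most $n^{o(1)}$.

**Notations.** We write $|w|$ for the Euclidean norm, $|w|_V$ for the norm of the restriction to a set $V$, and $w(V)=\sum_{x\in V}w(x)$. The indicator of $V$ is $\mathbf 1_V$, and $I_V$ is the corresponding coordinate projection. Distances are directed, and "whp" means with probability tending to one.

## 2 A robust Master Theorem

Throughout the paper,
$$\ell=\lfloor\kappa\log_dn\rfloor,\qquad \Lambda_1=\sum_{t=0}^\ell d^t,\qquad \Lambda_2=\sum_{t=0}^\ell\mu^t.$$

**Definition 2.** A *$k$-perturbation* of $G$ is a digraph $\tilde G$ obtained by adding or deleting at most $k$ edges. It may depend on $G$ and $\sigma$. The *distance matrix* of $G$ is $D_{xy}=\mathbf 1\{\mathrm{dist}(x,y)\le\ell\}$, and that of $\tilde G$ is $\tilde D$. We set
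$$\gamma_\star(\kappa)=\min\left(\alpha\kappa,\ \frac{1+(2\alpha-1)\kappa}5\right).$$

**Theorem 3 (Robust Master Theorem).** *Let $0<\kappa<2/5$ and $k=n^\gamma$ with $0<\gamma<\min(\alpha\kappa,1-2\kappa)$. Whp, the following holds for all $k$-perturbations at once.*

1. *$\tilde D$ has two simple eigenvalues $(1+o(1))\Lambda_1$ and $(1+o(1))\Lambda_2$. All the others have modulus at most $n^{o(1)}\max(k,d^{\ell/2})$.*
2. *The second right eigenvector $\tilde u$ can be scaled so that $|\tilde u-u_2|_{[n]\setminus X}=o(\sqrt n)$, for a set $X$ of $o(n)$ nodes.*
3. *If also $\gamma<\gamma_\star(\kappa)$, then $X$ can be taken empty, and*
$$\frac{|\langle\tilde u,\sigma\rangle|}{|\tilde u|\sqrt n}=\sqrt{1-d/\mu^2}+o(1).$$

*The same statements hold for left eigenvectors.*

The perturbations allowed here can be much larger than the eigenvalue that survives them. A hub with $k$ incoming and $k$ outgoing edges changes $D$ by about $kd^{\ell/2}$ in operator norm. This exceeds $\Lambda_2$ as soon as $\gamma>(\alpha-1/2)\kappa$, an exponent that vanishes at the threshold.

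In a symmetric matrix, such a change produces a large eigenvalue. In a digraph, the nodes upstream of the hub are different from those downstream, so the change is nearly nilpotent. We prove that the adversary cannot use the rest of the graph to close the loop.

## 3 Two attacks and the exponent 1/5

**Theorem 4 (Lower bound).** *Let $0<\kappa<1/2$, $\gamma>\gamma_\star(\kappa)$ and $\varepsilon>0$. Whp, one can add at most $n^\gamma$ edges to $G$ so that every right eigenvector $f$ of $\tilde D$, with eigenvalue of modulus at least $n^\varepsilon d^{\ell/2}$, satisfies*
$$\langle f,\sigma\rangle=o(|f|\sqrt n).$$

Computing more outliers therefore does not restore the overlap. Both attacks are built on isolated nodes of $G$, of which there are linearly many. An arrow below stands for all edges from one side to the other.

**The cascade.** For a typical node $o$ and sets $W_j$ of size $k$, add
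$$W_J\to h_{J-1}\to W_{J-1}\to\cdots\to h_1\to W_1\to o.$$
The spectrum does not change, but each stage multiplies the informative eigenvector by about $k/\mu^\ell$. This gives the exponent $\alpha\kappa$.

**The relay.** For sets $T,W,S$ of size $k$, with $S$ inside one community, add
$$T\to h_1\to W\to h_2\to S.$$
Informally, an informative eigenvector with typical entries of order one must have entries of order $k$ on $W$. Each of the $kd^\ell$ nodes upstream of $T$ then receives an entry of order $k^2/\mu^\ell$. Their squared mass $k^5d^\ell/\mu^{2\ell}$ exceeds $n$ exactly at the second exponent in $\gamma_\star$.

Say that a depth *withstands* $n^\gamma$ edits if statements 1 and 3 of Theorem 3 hold. Since $\gamma_\star(\kappa)\le1-2\kappa$ for $\kappa\le4/(9+2\alpha)$, the two theorems give the following.

**Corollary 5.** *For every $\kappa\le4/(9+2\alpha)$, the breakdown exponent is exactly $\gamma_\star(\kappa)$. The supremum $\gamma_{\max}$ of the exponents withstood at some $\kappa<1/2$ satisfies*
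$$\frac15<\frac{1+2\alpha}{9+2\alpha}\ \le\ \gamma_{\max}\ \le\ \frac{1+2\alpha}{10}.$$
*In particular, $n^{1/5}$ edits can be withstood for every $\mu>\sqrt d$, and $\gamma_{\max}\to1/5$ as $\mu\downarrow\sqrt d$.*

The two branches of $\gamma_\star$ meet at $\kappa=1/(1+3\alpha)$, which is always inside the range of the first assertion. Each attack is thus optimal on an interval of depths.

## 4 Conclusion and open directions

The directed distance matrix keeps a polynomial robustness down to the spectral threshold, with limiting exponent $1/5$. Three questions are left open.

- For $4/(9+2\alpha)<\kappa<1/2$, we do not prove that $\gamma_\star$ is attained.
- We do not treat $\kappa\ge1/2$, where a ball is no longer whp a tree.
- Theorem 4 concerns the Euclidean overlap, as does the Master Theorem. Statement 2 of Theorem 3 shows that, after discarding $o(n)$ entries, every exponent below $\alpha/(2+\alpha)$ can be reached. We do not know the best exponent in this weaker sense.

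## A Plan of the proof and preliminaries

Appendix B encloses the edits in a set $H$ around which the graph is a forest. Appendix C shows that very little of what leaves $H$ comes back to it. Appendix D deduces Theorem 3, and Appendix E analyses the attacks.

### A.1 Notations

We write $X\lesssim Y$ if, for every $\varepsilon>0$, whp $X\le n^\varepsilon Y$, simultaneously for all values of the parameters under discussion. We write $X\ll Y$ if $X\lesssim n^{-c}Y$ for some $c>0$. Sums with polylogarithmically many terms are absorbed in this notation. Put $m=\mu^\ell$, so that $d^{\ell/2}\ll m\ll d^\ell$.

### A.2 Known inputs

**Growth.** Whp all degrees are at most $\log n$. For $t\le\kappa_0\log n$ with $\kappa_0$ small, every directed ball of radius $t$ has $O(d^t\log n)$ nodes and at most one cycle. This is the standard branching comparison; see Bordenave et al. (2015). By submultiplicativity,
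$$|A^t\mathbf 1|_\infty+|\mathbf 1^\top A^t|_\infty\lesssim d^t\qquad\text{for }t=O(\log n).\tag{2}$$

**The Pseudo-Master Theorem** (Coste and Stephan, 2021, Appendix B). Let $t=\lfloor\kappa_0\log n\rfloor$ for any small enough $\kappa_0>0$, and set
$$\Phi=(\mathbf 1,\sigma)/\sqrt n,\quad \Sigma=\mathrm{diag}(d,\mu),\quad U=A^t\Phi\Sigma^{-t},\quad V=(A^\top)^t\Phi\Sigma^{-t}.$$
Whp $U,V$ have bounded norms, $V^\top U$ and $V^\top\Phi$ equal $I+o(1)$, and $A^t$ has norm $\lesssim d^{t/2}$ on $\mathrm{im}(V)^\perp$.

**Perturbation (P).** Let $Q_1,Q_2$ be rank-one projectors of bounded norm with $Q_1Q_2=Q_2Q_1=0$. Let $|\beta_1|\ge4|\beta_2|$ and $\|Z\|=o(|\beta_2|)$. Then $\beta_1Q_1+\beta_2Q_2+Z$ has simple eigenvalues $\beta_i+O(\|Z\|)$ with projectors $Q_i+O(\|Z\|/|\beta_i|)$, and its remaining spectral part has norm $O(\|Z\|)$. This follows by integrating the resolvent on $|z-\beta_i|=|\beta_i|/2$.

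### A.3 Regular matrices

Call $M$ *regular* if it has simple eigenvalues $d+o(1/\log n)$ and $\mu+o(1/\log n)$, with projectors $\Pi_1,\Pi_2$ of bounded norm, and if $\Pi_0=I-\Pi_1-\Pi_2$ satisfies $\|M^t\Pi_0\|\lesssim d^{t/2}$ for $t=O(\log n)$.

The Neumann series then gives $\|(\zeta-M)^{-1}\Pi_0\|\lesssim1$ on compact subsets of $\{|\zeta|>\sqrt d\}$. In particular,
$$|w-\Pi_2w|\lesssim|(M-\lambda)w|\qquad\text{if }\lambda=\mu+o(1).\tag{3}$$

The matrix $A$ is regular. Indeed, by the Pseudo-Master Theorem, $A^t$ is within $\lesssim d^{t/2}$ of $U\Sigma^t(V^\top\Phi)^{-1}V^\top$. This matrix has bounded projectors, and its nonzero eigenvalues are those of $\Sigma^t(I+o(1))$, namely $(1+o(1))d^t$ and $(1+o(1))\mu^t$. So (P) gives the required bound at multiples of $t$. By (2), the intermediate powers cost a factor $\lesssim d^t$, and $\kappa_0$ is arbitrarily small.

## B The graph around a small set

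For $\mathcal B\subset[n]$, let $G^{\mathcal B}$ be $G$ with all edges touching $\mathcal B$ removed. Its adjacency and distance matrices are $A^{\mathcal B}$ and $D^{\mathcal B}$.

### B.1 Removal and delocalization

**Lemma 6.**

1. *If $|\mathcal B|d^t\lesssim n$, then $\|I_{\mathcal B}A^t\|+\|A^tI_{\mathcal B}\|\lesssim d^{t/2}$.*
2. *The matrices $A^{\mathcal B}$ with $|\mathcal B|\le n^{9/10}$ are uniformly regular.*
3. *The entries of $u_1,u_2$ and of their left counterparts are $\lesssim1$.*

*Proof.* 1. By (1), the vectors $\Pi_1\mathbf 1$ and $\Pi_2\sigma$ have norms of order $\sqrt n$. For $t=C\log n$ with $C$ large, $\Pi_1\mathbf 1$ is within $o(1)$ of $\lambda_1^{-t}A^t\mathbf 1$. Hence $|u_1|_\infty\lesssim1$ by (2). Next, the identity
$$\lambda_2^t\Pi_2\sigma=A^t\sigma-\lambda_1^t\Pi_1\sigma-A^t\Pi_0\sigma$$
gives $\mu^t|u_2|_{\mathcal B}\lesssim d^t\sqrt{|\mathcal B|}+d^{t/2}\sqrt n$. Therefore $\|I_{\mathcal B}A^t\|\lesssim d^{t/2}+d^t\sqrt{|\mathcal B|/n}$. The other bound follows because $A^\top$ has the law of $A$.

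2. Entrywise,
$$0\le A^t-(A^{\mathcal B})^t\le\sum_{a+b=t}A^aI_{\mathcal B}A^b.$$
The right side has norm $\lesssim d^{t/2}$ when $d^t\le n^{1/10}$. Repeat the argument of A.3, with $t$ odd to fix the signs of the eigenvalues.

3. We iterate a leave-out argument, in the spirit of Abbe, Fan et al. (2020). Fix a small $\varepsilon$ and let $j=\lfloor\varepsilon\log_dn\rfloor$. For a set $V$ of bounded size, let $\mathcal B(V)$ consist of the nodes at distance less than $j$ from $V$. Let $u^V$ be the second eigenvector of $A^{\mathcal B(V)}$, of norm $\sqrt n$, and put $M_q=\max_{|V|\le q}|u^V|_\infty$.

Take $|V|\le q$ and $V'=V\cup\{v\}$. Let $\partial$ be the set of nodes at distance exactly $j$ from $V'$. Condition on the exploration of $\mathcal B(V')$ and on the graph outside it. Then $u^{V'}$ is fixed, and outside nodes belong to $\partial$ independently with probability $\lesssim d^j/n$. Bernstein's inequality and a union bound give
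$$|u^{V'}|_\partial\lesssim d^{j/2}+M_{q+1}.$$

Since $u^{V'}$ vanishes on $\mathcal B(V')$, the same bound holds for $|(A^{\mathcal B(V)}-A^{\mathcal B(V')})u^{V'}|$. By (3) it holds for $|u^V-u^{V'}|$ with a suitable sign, and hence for the norm of $u^V$ on $\mathcal B(V')\cup\partial$. Apply the eigenvector equation $j$ times at $v$ and use part 1:
$$M_q\lesssim(\sqrt d/\mu)^j\,(d^{j/2}+M_{q+1}).$$
As $M_q\le\sqrt n$, a bounded number of iterations gives $M_0\lesssim n^{\varepsilon/2}$. Finally, $\varepsilon$ is arbitrary. ∎

### B.2 Closed subgraphs

An *$L$-route* is a walk of length at most $L$ that may follow edges in either direction, never immediately reverses an edge, and changes direction at most three times. A subgraph is *$L$-closed* if it contains every $L$-route that starts in it and ends either in it or at a node the route has already visited. Enlarging a set until it is closed is a classical device; see for instance Łuczak (1991).

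**Lemma 7.** *If $kd^L\le n^{1-\varepsilon}$, then whp every set of $k$ nodes lies in an $L$-closed subgraph with $O(kL)$ nodes and edges.*

*Proof.* Start from the $k$ nodes, with no edges. If some route violates closedness, follow it from its first new edge until it first meets the current subgraph or itself. Add this piece, called an ear. It has one more new edge than new nodes.

Suppose that $q=\lceil4k/\varepsilon\rceil$ ears get added, and label them in any of the $q!$ ways. For each label, there are $O(L^4)$ choices for the length and orientations. There are at most $(k+qL)^2$ choices for the two endpoints, specified among the initial nodes and the interior positions of the ears.

Now sum the probability of the configuration over the interior nodes, in reverse order of construction. Each ear contributes at most $2d^L/n$, since the rows and columns of $P$ sum to $d$ and $P_{xy}\le2d/n$. The probability of adding $q$ ears is thus at most
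$$\frac{n^k}{q!}\left(\frac{CL^4(k+qL)^2d^L}n\right)^q\le n^{k-\varepsilon q/2}\le n^{-k}.\qquad∎$$

We call a set $H$ *closed* if it is the node set of a $2\ell$-closed subgraph. Let $\mathcal X_0=\mathcal Y_0$ be the inclusion $\mathbb C^H\to\mathbb C^n$. For $1\le a,b\le\ell$, put
$$\mathcal X_a=(A^H)^{a-1}I_{H^c}A\,\mathcal X_0,\qquad \mathcal Y_b^\top=\mathcal Y_0^\top AI_{H^c}(A^H)^{b-1}.$$
These matrices count the *entrance* and *exit* walks, which meet $H$ only at their last and first node respectively.

**Lemma 8.** *Let $H$ be closed. A node outside $H$ has at most one entrance or exit walk of length at most $\ell$, both kinds counted together. If $H$ contains the endpoints of all the edits, then*
$$\tilde D=D^H+\sum_{a+b\le\ell}\mathcal X_aC_{ab}\mathcal Y_b^\top=:D^H+\mathcal XC\mathcal Y^\top,\tag{4}$$
*where the entries of $C$ are $0$ or $1$.*

*Proof.* Take two distinct entrance walks from one node and remove their common beginning. They form a route from $H$ to $H$ through a node outside $H$, which is excluded. The same applies to two exit walks, and to an exit walk followed by an entrance walk.

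Let $x,y\notin H$ have entrance and exit walks of lengths $a,b$, with $a+b\le\ell$. We claim that $D^H_{xy}=0$. Otherwise, go backward from $H$ to $x$, forward to $y$ in $G^H$, and backward to $H$, and cancel all immediate reversals. The first and last edges are used only once, so they survive, and we again have an excluded route.

Finally, cut each walk of $\tilde G$ that meets $H$ at its first and last visits. This gives (4) with $C_{ab}(p,q)=\mathbf 1\{a+\mathrm{dist}_{\tilde G}(p,q)+b\le\ell\}$, except that $C_{00}$ has zero diagonal. ∎

### B.3 Distances = walks − cycles

An *$i$-cycle* is a directed cycle of length at most $i$, or two internally disjoint directed paths of lengths at most $i$ with the same start and the same end. Let $\mathcal C_i$ be the set of nodes on $i$-cycles of $G$. A first moment bound gives $|\mathcal C_i|\lesssim d^{2i}$.

**Lemma 9.** *Let $\kappa<1/2$. Then $D=B-E$, where*
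$$B=\sum_{t=0}^\ell A^t,\qquad E=\sum_{a+i+b\le\ell}A^aK_iA^b,\qquad K_i=I_{\mathcal C_i}K_iI_{\mathcal C_i},\qquad\|K_i\|\lesssim1.$$
*Moreover, $\|E\|\lesssim d^{\ell/2}$. The same holds at all smaller depths, and uniformly for all the graphs $G^H$.*

*Proof.* Let $N_t$ be the indicator matrix of distance exactly $t$. Put
$$J_t=N_{t-1}A-N_t,\qquad J'_t=AN_{t-1}-N_t,\qquad J_0=J'_0=0.$$
For $i\ge1$, expanding both sides shows that
$$K_i:=J_i-AJ_{i-1}=J'_i-J'_{i-1}A.$$
Iterating gives $N_t=A^t-\sum_{a+i+b=t}A^aK_iA^b$, which is the formula for $D$.

The matrix $J_t$ is nonnegative. Its row sum at $x$ counts the non-tree edges leaving level $t-1$ in a breadth-first search from $x$. Each such edge lies on a $2\ell$-route from $x$ that ends on itself. Lemma 7 with $k=1$ therefore bounds the row sum by $O(\log n)$. The column sums of $J'_t$ are bounded in the same way. The two expressions for $K_i$ and Schur's test give $\|K_i\|\lesssim1$.

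Let $x\notin\mathcal C_t$. No walk of length at most $t$ returns to $x$, and all paths of length at most $t$ from $x$ to a given node start with the same edge. So row $x$ of $J'_t$ vanishes. Hence the rows of $K_i$ outside $\mathcal C_i$ vanish, and so do the columns, by symmetry.

Finally, $|\mathcal C_i|d^{\ell-i}\lesssim d^{2\ell}\le n$, so Lemma 6(1) bounds $\|E\|$. All these bounds pass to subgraphs. ∎

## C The return estimate

**Proposition 10.** *Let $\kappa<2/5$, $1\le k\le d^\ell$ and $kd^{2\ell}\le n$. Let $\zeta$ range over a fixed compact subset of $\{|\zeta|>\sqrt d\}\setminus\{d,\mu\}$, and put $\Gamma=(\zeta-A^H)^{-1}$. Uniformly over closed $H$ with $|H|\le k$, over $1\le a,b,i\le\ell$, and over $r=\mathcal X_a\xi$, $l=\mathcal Y_b\xi'$ with $|\xi|_\infty,|\xi'|_\infty\le1$,*
$$|l^\top\Gamma r|\lesssim k,\qquad |\Gamma r|_{\mathcal C_i}^2+|\Gamma^\top l|_{\mathcal C_i}^2\lesssim kd^{i/2}.$$

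For comparison, Cauchy–Schwarz gives only $kd^{(a+b)/2}$ in the first bound.

*Proof.* By convexity we may assume that $\xi,\xi'$ are sign vectors, and we may take $\zeta$ in a net of polynomial size. There are then $n^{O(k)}$ choices of $(H,a,b,\xi,\xi',\zeta)$. Fix one. Outside the whp events of the previous appendices, each estimate below fails with probability at most $n^{O(k)}e^{-k\log^2n}$, so a union bound applies.

**Step 1: conditioning.** Explore from $H$ forward to depth $b-1$ and backward to depth $a-1$. Let $\mathcal B\supset H$ be the set of nodes found. With $s=kd^\ell$, we have
$$|\mathcal B|\lesssim s\le n^{2/3},\qquad s^2/n\le k.$$
Condition on this exploration and on all entries of $A$ except those in
$$A_{\rm in}=I_{\mathcal B^c}AI_{\mathcal B},\qquad A_{\rm out}=I_{\mathcal B}AI_{\mathcal B^c}.$$
The remaining entries are independent Bernoulli variables with parameters at most $2d/n$. The matrix $\Gamma'=(\zeta-A^{\mathcal B})^{-1}$ is now fixed, and $\|\Gamma'\|\lesssim1$ by Lemma 6(2).

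If $H$ is closed, Lemma 8 shows that $r$ vanishes on $\mathcal B$. For $x\notin\mathcal B$, it gives $r(x)=\sum_w\pm A_{xw}$, where $w$ runs over the last backward level and the signs are fixed by the conditioning. We take this as the definition of $r$ in all cases, and truncate its entries to $[-\log n,\log n]$. The truncation has no effect under the degree bound.

The coordinates of $r$ are thus independent functions of $A_{\rm in}$, with first and second absolute moments $\lesssim s/n$. Define $l$ likewise from $A_{\rm out}$.

**Step 2: the vector $h=\Gamma'r$ is spread out.** We use Talagrand's convex concentration inequality (Boucheron et al., 2013, Theorem 6.10). A convex $1$-Lipschitz function of independent variables in $[-K,K]$ exceeds its mean by $Kt$ with probability at most $e^{-t^2/8}$.

Let $O$ be independent of $A_{\rm in}$, with $\|O\|\lesssim1$. Then $\mathbf E|Or|^2\lesssim s^2/n+\mathrm{rank}(O)\,s/n$. Hence, with the required probability,
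$$|Or|^2\lesssim k+\mathrm{rank}(O)\,s/n.\tag{5}$$
We apply (5) in three ways.

- Take $O=I_V\Gamma'$ for all sets $V$ of size $k$. This shows that all but $k$ entries of $h$ are $\lesssim1$, and that
$$|h|_V^2\lesssim k+|V|\quad\text{for every }V\subset[n].\tag{6}$$
- Take $O=I_V\Gamma'$, where $V$ is the set of out-neighbours of $\mathcal B$ outside $\mathcal B$. This set depends only on $A_{\rm out}$ and has size $\lesssim s$. So $|A_{\rm out}h|\lesssim\sqrt k$.
- Take $O=k^{-1/2}(\mathbf El)^\top\Gamma'$, which is allowed since $|\mathbf El|\lesssim s/\sqrt n\le\sqrt k$. So $|(\mathbf El)^\top h|\lesssim k$.

**Step 3: the bilinear form.** Condition on $A_{\rm in}$ as well. The $k$ largest entries of $h$ contribute $\lesssim k$ to $(l-\mathbf El)^\top h$, by (6). The other terms are independent and $\lesssim1$, with total variance $\lesssim(s/n)|h|^2\lesssim k$. Bernstein's inequality gives $|l^\top h|\lesssim k$.

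Let $\delta=A^H-A^{\mathcal B}$ and $h'=\Gamma'^\top l$. The resolvent identity reads
$$\Gamma r=h+\Gamma\delta h,\qquad \Gamma^\top l=h'+\Gamma^\top\delta^\top h'.\tag{7}$$
Both $h$ and $h'$ vanish on $\mathcal B$. Therefore $\delta h$ is supported on $\mathcal B$, $h'^\top\delta h=0$, and $|\delta h|\le|A_{\rm out}h|\lesssim\sqrt k$. By symmetry, $|\delta^\top h'|\lesssim\sqrt k$. It follows that
$$|l^\top\Gamma r|=|l^\top h+(\delta^\top h')^\top\Gamma\delta h|\lesssim k.$$

**Step 4: the mass on cycles.** By (7), it suffices to bound $|h|_{\mathcal C_i}$. Let $\mathcal C'_i$ be the set of nodes on $i$-cycles of $G^{\mathcal B}$, which is fixed by the conditioning. Since $n\ge d^{5\ell/2}$, (5) gives
$$|h|^2_{\mathcal C'_i}\lesssim k+kd^{\ell+2i}/n\lesssim kd^{i/2}.$$

Every other node of $\mathcal C_i$ lies on an $i$-cycle that meets $\mathcal B$. Put $L=\lceil5\ell/2\rceil$ and $t=(\ell+2i-L)_+\le i/2$. There are $\lesssim kd^t$ nodes within distance $t$ to or from $H$. From one of them, such a cycle can be reached in at most $\ell-t$ steps, all forward or all backward.

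Walking to the first contact with the cycle and then once around it is an $L$-route that ends on itself. By Lemma 7 with $k=1$, each starting node accounts for $O(\log n)$ nodes of $\mathcal C_i$. Thus $|\mathcal C_i\setminus\mathcal C'_i|\lesssim kd^{i/2}$, and (6) concludes. The bound for $\Gamma^\top l$ is symmetric. ∎

## D Proof of Theorem 3

The value $\gamma=\kappa/2$ satisfies all the hypotheses, so we may assume $k\ge d^{\ell/2}$. By Lemma 7, the edits lie in a closed set $H$. After multiplying $k$ by $O(\log n)$, we have
$$|H|\le k,\qquad d^{\ell/2}\le k\ll m,\qquad kd^{2\ell}\ll n.$$
In this appendix, $B$ and $E$ refer to $G^H$. Put $R_0=(z-B)^{-1}$ and $R=(z-D^H)^{-1}$.

### D.1 Eigenvalues

Fix $\rho\in(d^{\gamma/\kappa},\mu]$ and a small $\eta>0$. Let $z$ range over
$$\mathcal Z=\{z:\ |z|\ge\rho^\ell/2,\ |z-\Lambda_j|\ge\eta\Lambda_j\text{ for }j=1,2\}.$$
For $b\le\ell$ we have $(A^H)^bR_0=F(A^H)$, where $F(\zeta)=\zeta^b/(z-\sum_{t\le\ell}\zeta^t)$. Fix $\rho_0\in(\sqrt d,\rho)$. The function $F$ is $O(\rho^{b-\ell})$ on the circle $|\zeta|=\rho_0$ and at the two outliers of $A^H$.

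The projectors of these outliers are integrals of $\Gamma$ over fixed small circles. So $F(A^H)$ is an integral of $\Gamma(\zeta)$ against a measure of total variation $O(\rho^{b-\ell})$. The bounds of Proposition 10 pass to it with this factor.

In particular $\|R_0\|\lesssim\rho^{-\ell}$, and Lemma 9 then gives $\|R\|\lesssim\rho^{-\ell}$. With maxima taken over $a+i+b\le\ell$, we also get
$$|ER_0r|+|l^\top R_0E|\lesssim\max\ d^{a/2}\rho^{b-\ell}\sqrt k\,d^{i/4}\le\sqrt k,\tag{8}$$
$$|l^\top R_0ER_0r|\lesssim\max\ \rho^{a+b-2\ell}kd^{i/2}\le k\rho^{-\ell}.$$
The identity $R=R_0-R_0ER_0+R_0ERER_0$ now gives
$$\|\mathcal Y_b^\top R\,\mathcal X_a\|_{\infty\to1}\lesssim k\rho^{-\ell}\ll1.\tag{9}$$
This also holds if $a=0$ or $b=0$, since $R$ is block diagonal and equals $(z-1)^{-1}$ on $H$.

As $\|C\|_{1\to\infty}\le1$, the matrix $C\mathcal Y^\top R\mathcal X$ is a strict contraction in the sup norm. So $D^H+\theta\mathcal XC\mathcal Y^\top$ has no eigenvalue in $\mathcal Z$, for any $\theta\in[0,1]$.

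At $\theta=0$, (P) places one eigenvalue near each $\Lambda_j$ and bounds the others by $n^{o(1)}d^{\ell/2}$. For $\rho<\mu$ the three discs outside $\mathcal Z$ are disjoint, so the number of eigenvalues in each is the same at $\theta=1$. Letting $\eta\downarrow0$ and $\rho\downarrow d^{\gamma/\kappa}$ proves statement 1.

### D.2 The eigenvector

Take $\rho=\mu$ and $|z-\Lambda_2|=\eta\Lambda_2$. Let $\lambda$ be the second eigenvalue of $A^H$, and let $w$ be the image of $u_2$ under its spectral projector. By (3) and Lemma 6(3),
$$|w-u_2|\lesssim|(A-A^H)u_2|\lesssim\sqrt k.$$
Hence $|w|_V\lesssim\sqrt{k+|V|}$ for every $V$. Since $A^Hw=\lambda w$, this implies
$$|\mathcal Y_b^\top w|_1\lesssim k\mu^b,\qquad |Ew|\lesssim\max\ d^{a/2}\mu^b(\sqrt k+d^i)\lesssim md^{\ell/2}.\tag{10}$$

Put $\Lambda=\sum_{t\le\ell}\lambda^t$ and $f=(z-\tilde D)^{-1}(\tilde D-\Lambda)w$. The second spectral projector of $\tilde D$ maps $w$ to
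$$\tilde u=w+\frac1{2\pi\mathrm i}\oint\frac{f}{z-\Lambda}\,dz,$$
so it suffices to bound $f$. By (4),
$$f=R(\mathcal X\xi-Ew),\qquad\text{where }\xi=(\xi_a)_{a\le\ell}=C\mathcal Y^\top(w+f).\tag{11}$$

We need two bounds on $e_b=|\mathcal Y_b^\top REw|_1$. First, Cauchy–Schwarz and (10) give $e_b\lesssim\sqrt{kd^{b+\ell}}$. Second, $R=R_0-R_0ER$ together with Proposition 10 and (8) gives
$$e_b\lesssim\max_{i\le\ell}\ \mu^{-i}\sqrt k\,d^{i/4}(\sqrt k+d^i)+\sqrt k\,d^{\ell/2}\lesssim k+\sqrt k\,d^{3\ell/4}\lesssim km.$$

From (9), (10) and (11),
$$|\xi_a|_\infty\lesssim k\mu^{\ell-a}+\frac km|\xi|_\infty+\max_{b\le\ell-a}e_b.$$
The second bound on $e_b$ yields $|\xi|_\infty\lesssim km$. Insert this and the first bound, and use $|\mathcal X_a\xi_a|\lesssim\sqrt{kd^a}\,|\xi_a|_\infty$. Since $k\le d^\ell$, we obtain
$$|f|\lesssim\frac{|\mathcal X\xi|+|Ew|}m\lesssim kd^{\ell/2}+\frac{k^{5/2}d^{\ell/2}}m.\tag{12}$$
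The first term is $\ll\sqrt n$. The second is $\ll\sqrt n$ when $5\gamma<1+(2\alpha-1)\kappa$. With (1), this proves statement 3.

For statement 2, let $X$ be the set of nodes at distance at most $\ell$ to $H$. Then $|X|\lesssim kd^\ell$, so $\|D^HI_X\|\lesssim d^{\ell/2}$ by Lemma 6(1). The vector $\mathcal X\xi$ is supported on $X$, and $R=(I+RD^H)/z$. Outside $X$, its contribution to (12) therefore gains a factor $d^{\ell/2}/m$:
$$|f|_{[n]\setminus X}\lesssim kd^{\ell/2}+k^{5/2}d^\ell/m^2\lesssim\sqrt k\,d^\ell\ll\sqrt n.$$
Reversing all edges gives the statements on left eigenvectors. ∎

## E Proof of Theorem 4

### E.1 Only one eigenvalue can be informative

Let $D_b$ be the distance matrix of $G$ at depth $b\le\ell$, and let $\Lambda_{j,b}=\sum_{t\le b}\lambda_j^t$. By Lemma 9 and (P), $D$ has eigenvalues $z_j=(1+o(1))\Lambda_j$, whose projectors $Q_j$ satisfy $\|Q_j-\Pi_j\|\lesssim d^{\ell/2}/\Lambda_j$. Consequently,
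$$\|D_b-\Lambda_{1,b}Q_1-\Lambda_{2,b}Q_2\|\lesssim d^{\ell/2}.\tag{13}$$
Put $u=Q_2u_2$, so that $|u-u_2|=o(\sqrt n)$.

**Lemma 11.** *Suppose that $\tilde D$ and $D$ have the same rows outside a set $X$ with $|X|\ll n$. Fix $\delta>0$. Let $\tilde Df=zf$, with $|f|=\sqrt n$, $|z|\ge n^\varepsilon d^{\ell/2}$ and $|\langle f,\sigma\rangle|\ge\delta n$. Then*
$$z=(1+o(1))\Lambda_2,\qquad |(z-D)f|=O(m\sqrt n),\qquad Q_2f=\beta u\ \text{ with }\ \delta/2\le|\beta|=O(1).$$

*Proof.* Let $p=Df/z$. Then $p=\beta_1u_1+\beta_2u_2+o(\sqrt n)$, where $\beta_ju_j=(\Lambda_{j,\ell}/z)\Pi_jf$. Outside $X$ we have $f=p$. The vectors $u_1,u_2$ are uniformly linearly independent, and have norm $o(\sqrt n)$ on $X$ by Lemma 6(3). So $\beta_1,\beta_2=O(1)$.

Thus $f-p$ is supported on $X$ and has norm $O(\sqrt n)$. It follows that
$$\langle f,\sigma\rangle=\beta_2\langle u_2,\sigma\rangle+o(n),\qquad \Pi_2f=\beta_2u_2+o(\sqrt n).$$
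The first identity gives $|\beta_2|\ge\delta-o(1)$. The second then forces $\Lambda_{2,\ell}/z\to1$. ∎

### E.2 The cascade

Suppose $\gamma>\alpha\kappa$. Choose $k=\lfloor n^{\gamma'}\rfloor$ with $\alpha\kappa<\gamma'<\min(\gamma,1/2)$. By (1), a positive fraction of the entries of $u$ lie in a fixed interval $[c,C]\subset(0,\infty)$. By (13), one of these nodes $o$ satisfies
$$(D_{\ell-1}u)(o)\ge c'm,\qquad |(D_bu)(o)|=O(m)\quad\text{for all }b\le\ell.$$

Attach the cascade to $o$, with $J$ constant. This uses at most $2Jk$ edges. The matrix $\tilde D$ is block triangular and has the same spectrum as $D$. Its eigenvector $f$ for $z_2$ equals $u$ off the cascade. At a cascade node $x$, with $b=\ell-\mathrm{dist}_{\tilde G}(x,o)$,
$$(z_2-1)f(x)=(D_bu)(o)+\sum_{y}f(y),$$
where $y$ runs over the cascade nodes strictly downstream of $x$.

So $f(W_1)\ge c''k\gg m$. By induction all entries on the cascade are positive, and $f(W_{j+1})\ge kf(W_j)/(2z_2)$. For $J$ large we get $|f|\ge n^2$, whereas $|\langle f,\sigma\rangle|\le O(n)+O(\sqrt k)|f|$. The overlap of $f$ thus tends to zero. Lemma 11 covers the other eigenvalues.

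### E.3 The relay

It remains to treat the case $\gamma_\star<\alpha\kappa$. Choose $k=\lfloor n^{\gamma'}\rfloor$, with $\gamma'\in(\gamma_\star,\gamma)$ so close to $\gamma_\star$ that
$$k\ll m,\qquad 1\ll\omega:=\frac{k^{5/2}d^{\ell/2}}{m\sqrt n}\ll\frac n{d^{2\ell}}.\tag{14}$$
This is possible because $\kappa<1/2$. Put $s=kd^\ell\ll n$.

Choose isolated nodes $\mathcal I=\{h_1,h_2\}\cup W$. Independently, sample $k$ uniform nodes to form $T$, and $k$ uniform nodes of $\{\sigma=1\}$ to form $S$. Whp these nodes are distinct and avoid $\mathcal I$. Add the $4k$ edges of the relay.

Suppose that $(z,f)$ satisfies the hypotheses of Lemma 11. We derive a contradiction whp, for each fixed $\delta$.

**Step 1: the equations.** With distances measured in $G$, let
$$X_a=\{x:\mathrm{dist}(x,T)=a\},\qquad Y_b=\{y:\mathrm{dist}(S,y)\le b\},\qquad Y=Y_{\ell-2}.$$
Here $Y_b$ is empty for $b<0$. By (2), given $G$, a fixed node lies in $X_a$ with probability $\lesssim kd^a/n$, and in $Y_b$ with probability $\lesssim kd^b/n$.

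For $\ell-3\le a<\ell$ we have $|X_a|\ge cs$ whp. Indeed, by (1) and (13), the backward spheres of radius $a$ have average size of order $d^\ell$, and by (2) each has size $\lesssim d^\ell$. Chebyshev's inequality applies to the sum of the $k$ sampled sizes. The expected total size of the pairwise intersections is $\lesssim s^2/n\ll s$.

Let $\bar f=I_{\mathcal I^c}f$. The eigenvector equation off $\mathcal I$ is
$$(z-D)\bar f=g-\Delta\bar f,\qquad g=\sum_{a<\ell}c_a\mathbf 1_{X_a},$$
where
$$c_a=f(h_1)+f(W)\mathbf 1_{a\le\ell-2}+f(h_2)\mathbf 1_{a\le\ell-3}+f(Y_{\ell-4-a}),\qquad \Delta=\sum_aI_{X_a}DI_{Y_{\ell-4-a}}.$$
Since $D$ has $\lesssim nd^\ell$ nonzero entries, a first moment bound on the Frobenius norm gives
$$\|\Delta\|\lesssim s/\sqrt n\le k\ll m.$$
Lemma 11 now yields $|g|=O(m\sqrt n)$, and therefore
$$|c_a|\le Cm\sqrt{n/|X_a|}.\tag{15}$$

Let $\hat R=(z-D)^{-1}(I-Q_2)$. It is analytic, with norm $O(1/m)$, on $|z-\Lambda_2|\le\Lambda_2/2$. We have
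$$\bar f=f_0-\hat R\Delta\bar f,\qquad f_0=\beta u+\hat Rg.\tag{16}$$

**Step 2: envelopes.** Both $z$ and the $c_a$ depend on $S$ and $T$. To remove this dependence, we use (15) and bound each coordinate of an analytic vector function by twice its average modulus on $|z-\Lambda_2|=\Lambda_2/2$. This gives nonnegative vectors $F,F',L$ such that, entrywise,
$$|f_0|\le F,\qquad |D_{\ell-2}\hat Rg|\le F',\qquad |\hat R^\top\mathbf 1_Y|\le L.$$
The vectors $F,F'$ do not depend on $S$, and $L$ does not depend on $T$. Their Euclidean norms satisfy
$$|F|\lesssim\sqrt n,\qquad |F'|\ll m\sqrt n,\qquad |L|\lesssim\sqrt s/m.$$
For the middle bound, (13) and Lemma 6(3) give $\|D_{\ell-2}\hat RI_{X_a}\|\lesssim\|Q_1I_{X_a}\|+d^{\ell/2}/m\ll1$. By independence and Markov's inequality,
$$|F|_{Y_b}\lesssim\sqrt{kd^b},\qquad F'(S)\ll km,\qquad |L|_{X_a}\lesssim\frac{\sqrt s}m\sqrt{\frac{kd^a}n}.\tag{17}$$

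**Step 3: the signal reaches the relay.** We claim that $|f(Y)|\ge ckm$. By (1), (13) and Chebyshev's inequality, $(D_{\ell-2}u)(S)\ge ckm$. With (17), this gives $|(D_{\ell-2}f_0)(S)|\ge c'km$.

The last sum counts each $y\in Y$ with the multiplicity $N(y)$ of sampled balls that contain it. Since $\mathbf E(N(y)-1)_+\lesssim(s/n)^2$,
$$|(D_{\ell-2}f_0)(S)-f_0(Y)|\le\sum_y(N(y)-1)_+F(y)\lesssim s^2/n\le k^2\ll km.$$

It remains to compare $f(Y)$ with $f_0(Y)$. With $l=\hat R^\top\mathbf 1_Y$, equation (16) gives
$$f(Y)=f_0(Y)-l^\top\Delta f_0+l^\top\Delta\hat R\Delta\bar f.$$
Applying (17) to each block of $\Delta$,
$$|l^\top\Delta f_0|\lesssim\frac{\sqrt s}m\cdot\frac{kd^{\ell/2}}{\sqrt n}\cdot\frac s{\sqrt n}=km\cdot\frac{k^{3/2}}{m^2}\cdot\frac{d^{2\ell}}n\ll km.$$
Since $\|\Delta\hat R\|\ll1$, equation (16) also gives $|\Delta\bar f|\le2|\Delta f_0|\lesssim s^{3/2}/\sqrt n$. Moreover, $|l^\top\Delta|\lesssim s^2/(mn)$ by (17). Hence, by (14),
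$$|l^\top\Delta\hat R\Delta\bar f|\lesssim\frac{s^{7/2}}{m^2n^{3/2}}=km\cdot\omega\cdot\frac{d^\ell}{m^2}\cdot\frac{d^{2\ell}}n\ll km.$$
This proves the claim.

**Step 4: contradiction.** In $\tilde G$, the ball of radius $\ell$ around $w\in W$ consists of $\{w,h_2\}\cup Y$, possibly $h_1$, and possibly all of $W$. Summing the eigenvector equation over $W$ gives
$$k|f(Y)|\le(|z|+k)|f(W)|+k|f(h_1)|+k|f(h_2)|.$$
Now
$$f(h_1)=c_{\ell-1},\qquad f(W)=c_{\ell-2}-c_{\ell-1},\qquad f(h_2)=c_{\ell-3}-c_{\ell-2}.$$
By (15), these three numbers are $O(m\sqrt{n/s})$. With Step 3 we obtain $k^2m=O(m^2\sqrt{n/s})$, that is, $\omega=O(1)$. This contradicts (14) and proves Theorem 4. ∎
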